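# Permutation Symmetry Removes the Width from Private Training of Smooth, Norm-Bounded Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of Differential Privacy (DP) in non-convex learning normally grows with the number $d$ of weights. We show that invariance under permutations of hidden neurons can remove this growth without public data. We consider all invariant losses with bounded gradient and bounded, Lipschitz Hessian, on a fixed Euclidean ball around a symmetric point. For a fixed number of weight matrices and vectors, an inefficient $\varepsilon$-DP mechanism with $n$ records attains global excess risk $\tilde O(\min\{(n\varepsilon)^{-1/4},\,d^{3/4}/(n\varepsilon)\})$ at every width. A lower bound matches this up to logarithms, even for $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/512$, on an architecture with one matrix and logarithmically many vectors. If only the gradient is Lipschitz, the cost returns to $\Omega(\min\{1,d/(n\varepsilon)\})$. The main tool is a structure theorem: at each point, the gradients of all losses in the class lie near one low-dimensional subspace computed from the weights alone. It also gives a polynomial-time, full-batch variant of DPSGD whose gradient error does not depend on the width.

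## I. Introduction

Differential privacy limits what a trained model reveals about any one record. The standard training method, DPSGD [2], adds noise to every coordinate of the gradient, so its error grows with the number $d$ of weights. For general non-convex losses some growth is unavoidable. The optimal excess empirical risk is $\min\{1,d/(n\varepsilon)\}$, up to logarithms [3], [4].

Yang, Ji and Xiang [1] suggested that the size of a model could work in its favor. A wide MLP or Transformer computes the same function under a great many permutations of its weights, and they apply a random one after each update. Shuffling itself does not lower the worst-case noise, as we explain in Sec. IV. But the question behind their proposal remains: *can permutation invariance alone remove the width from the cost of privacy?*

Counting suggests that it cannot. An $m\times m$ matrix has $e^{\Theta(m^2)}$ well-separated configurations and only $e^{O(m\log m)}$ row and column permutations. We show that this count gives the right answer for losses with Lipschitz gradients, and the wrong answer for losses with Lipschitz Hessians.

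**Table I.** Minimax excess empirical risk on a unit ball, up to logarithms, for one $m\times m$ matrix ($m$ large) and logarithmically many vectors.

| Losses | Center of the ball | Risk |
|---|---|---|
| Lipschitz Hessian, no invariance | origin | $\min\{1,d/(n\varepsilon)\}$ |
| Lipschitz gradient, invariant | origin | $\min\{1,d/(n\varepsilon)\}$ |
| Lipschitz Hessian, invariant | matrix far from its permuted copies | $\min\{1,d/(n\varepsilon)\}$ |
| **Lipschitz Hessian, invariant** | **origin** | $\min\{(n\varepsilon)^{-1/4},\,d^{3/4}/(n\varepsilon)\}$ |

A toy example gives the intuition. Let $f(w_1,\dots,w_m)$ be symmetric with a Lipschitz Hessian on the unit ball. Swapping two small coordinates barely moves $w$, but it swaps two partial derivatives exactly. Comparing this fact with Taylor's formula forces
$$\partial_if(w)=u+s\,w_i+O(w_i^2),$$
where $u$ and $s$ do not depend on $i$. Outside the $r$ largest coordinates of $w$, the gradient is therefore within $O(r^{-1/2})$ of the plane spanned by $\mathbf 1$ and $w$. Up to this error, only $r+2$ numbers depend on the data and need noise.

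Deep models are harder. A neuron is then a vector as long as the neighboring layers are wide, and $s$ becomes a large matrix. We control that matrix through the symmetry of the neighboring layers.

Our contributions, for the loss class of Def. 3, are the following. First, we construct the gradient subspace, and we compress every model to a width-independent number of distinct neurons while nearly preserving all losses at once (Thms. 1 and 2). Second, we derive width-independent guarantees for private global minimization and for a variant of DPSGD (Thms. 3 and 4). Finally, we prove the lower bounds in Table I (Thms. 5 and 6).

The restriction to a fixed ball around a symmetric point matters. The results give no width-independent bound for initializations whose norm grows with the width, or for fine-tuning around an arbitrary checkpoint. Optimality refers to the whole loss class, and a particular network may be easier.

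## II. Related Work

**Private learning in high dimension.** Dimension-independent guarantees are known for generalized linear models [5] and for convex losses with decaying gradient components or small Hessian trace [6], [7]. Random feature models are treated in [8]. Zhou et al. [9] estimate a gradient subspace from public data. Yu et al. [10] build one from singular vectors of past weight updates, which is the closest precursor of our algorithm. Our dyadic decomposition of the gradient resembles the analysis in [6]. In our setting the low-dimensional structure is a consequence of symmetry and smoothness.

**Compression of wide networks.** Norm bounds give size-independent, non-private sample complexity for specific architectures [11]. Wang et al. [12] compress analytic symmetric functions of $m$ neurons to $\operatorname{polylog}m$ weighted neurons. The exponent is the dimension of one neuron, and they leave the scaling for deep networks open. Wang, Wang and Ziyin [13] treat deep analytic MLPs through their explicit formula, with a width bound exponential in the input dimension. Under our different norm assumption, Thm. 2 uses no formula for the model and is polynomial in the numbers of matrices and vectors.

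**Symmetry and smoothness.** Yang et al. [14] use a transposition to show that a neuron's update is Lipschitz in its weights. Ziyin et al. [15] show that the leading Taylor term of a symmetric model at zero, under a vanishing-gradient condition, depends on the neurons through their second moment. Lemma 1(a) takes the first argument one order further, and gives a counterpart of the second at every point of the ball. Chatterjee's invariance principle for exchangeable variables [16] is a probabilistic relative. Our smoothness threshold echoes a classical one in Hilbert space. There, Lipschitz functions can be uniformly approximated by functions with Lipschitz gradients [17], but not always by functions with uniformly continuous Hessians [18].

## III. Preliminaries

Throughout, $C$ and $c$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean or Frobenius norm, $0<\varepsilon\le1$, and $n\varepsilon\ge2$.

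### A. Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for every event $O$ and all datasets $D,D'$ that differ by replacing one record. It is $\varepsilon$-DP if $\delta=0$.

We identify a record with its loss function. Thus $D=(f_1,\dots,f_n)$, and the empirical risk is $F=\frac1n\sum_if_i$. The excess risk of an output is its expected risk minus the minimum risk on the domain.

### B. Model Structure

**Definition 2 (Architecture).** An architecture has finitely many *axes* $a$ with widths $m_a$. Its weights consist of:

- $q\ge1$ *matrix blocks* $W_e\in\mathbb R^{m_a\times m_b}$, each joining two different axes;
- $k$ further blocks, each a scalar or a vector in some $\mathbb R^{m_a}$.

Blocks joining the same two axes have the same orientation. The weight space $V$ has dimension $d$ and unit ball $B$. The group $G=\prod_aS_{m_a}$ acts by permuting the indices of each axis in all blocks that touch it.

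**Definition 3 (Loss class).** The class $\mathcal F$ consists of the $G$-invariant $C^2$ functions that satisfy, for all $W,W'\in B$,
$$\|\nabla f(W)\|\le1,\qquad\|\nabla^2f(W)\|_{\rm op}\le1,\qquad\|\nabla^2f(W)-\nabla^2f(W')\|_{\rm op}\le\|W-W'\|.$$

For a ball of radius $R$ around a $G$-fixed point, with constants $L_1,L_2,L_3$ in these three bounds, rescaling multiplies our risk upper bounds by $\max_iL_iR^i$.

In an MLP the axes are the hidden layers. In a Transformer they are the residual stream, the MLP layers, and the key and value coordinates of each head (cf. [1, Thms. 3, 4]). Biases, token embeddings, and the weights of each input or output unit are vector blocks.

To apply Def. 3 to such a model, fix the radius, depth, head count, context length, and input and output dimensions. Take bounded data, a smooth output loss, an activation such as GELU or tanh, and layer normalization with a fixed positive stabilizer and gains centered at one. Each operation then has three derivatives bounded on Euclidean balls, uniformly in the widths. For coordinatewise operations this follows from $\|u\odot v\|\le\|u\|\|v\|$. By the chain rule, $L_1,L_2,L_3$ do not depend on the widths.

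The *unfolding* $W^a$ is the matrix with $m_a$ rows formed by placing side by side all blocks that touch $a$, transposed if necessary. Its rows are the *neurons* of axis $a$. Let $q_{ab}$ count the blocks joining $a$ and $b$, and put $q_a=\sum_bq_{ab}$. Then
$$\sum_aq_a=2q,\qquad\sum_a\|W^a\|^2\le2\|W\|^2.\tag{1}$$

### C. Privacy Accountant

We use the following standard facts.

1. **Exponential mechanism** [19]. Suppose $N$ scores $\mu(v)$ have sensitivity $\Delta$. Sampling $v$ with probability proportional to $e^{-\varepsilon\mu(v)/(2\Delta)}$ is $\varepsilon$-DP, and $\mathbb E\mu(v)\le\min\mu+2\Delta(\log N)/\varepsilon$.
2. **Composition and groups** [20]. Pure DP parameters add under adaptive composition. If $D,D'$ differ in $K$ records, an $(\varepsilon,\delta)$-DP mechanism satisfies $\Pr[\mathcal M(D)\in O]\le e^{K\varepsilon}(\Pr[\mathcal M(D')\in O]+\delta/\varepsilon)$.
3. **Gaussian mechanism** [21]. Answering $T$ adaptive queries of $\ell_2$-sensitivity $\Delta$ with noise $\mathcal N(0,\sigma^2I)$ is $(\beta+2\sqrt{\beta\log(1/\delta)},\delta)$-DP, where $\beta=T\Delta^2/(2\sigma^2)$.

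## IV. Methodology

This section contains the structural results. We first derive local identities for the gradient, and then integrate them to compress the model.

**Motivation.** Let $v$ be the normalized all-ones vector, and consider adjacent query values $y$ and $y+v$. For every permutation $\pi$ and noise vector $z$,
$$\langle v,\pi(y+z)\rangle=\langle v,y\rangle+\langle v,z\rangle.$$
The shuffled Gaussian output thus still reveals the sufficient statistic of the unshuffled one, and the worst-case privacy of the two mechanisms is the same. In particular, the dimension-dependent guarantee in [1, Thm. 6], whose derivation sets this direction aside, fails in the worst case. We use invariance in a different way, to restrict what a loss can depend on.

### A. What Transpositions Reveal

For $J\subseteq[m_a]$, let $\Pi_J$ be the orthogonal projector onto vectors that are supported in $J$ and sum to zero.

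Neurons of axis $a$ lie in a Euclidean space $H_a$. The blocks joining $a$ to $b$ give a coordinate subspace $H_{ab}=\mathbb R^{m_b}\otimes\mathbb R^{q_{ab}}$ of $H_a$. We use two kinds of operators on $H_a$, both zero on the coordinates of vector blocks.

- A *mixing matrix* acts on each $H_{ab}$ as $I\otimes M_b$, with $M_b$ symmetric.
- Given orthogonal projectors $Q_b$ on the spaces $\mathbb R^{m_b}$, the projector $\hat Q_a$ acts on each $H_{ab}$ as $Q_b\otimes I$.

Mixing matrices commute with $\hat Q_a$.

**Lemma 1.** Let $f\in\mathcal F$, $W\in B$ and $g=\nabla f(W)$. Fix an axis $a$ with neurons $w_i$, and a set $J\subseteq[m_a]$. There are a symmetric matrix $S$ and a mixing matrix $M$ on $H_a$ such that

(a) $\|\Pi_J(g^a-W^aS)\|\le9\big(\sum_{i\in J}\|w_i\|^4\big)^{1/2}$;

(b) $\|(S-M)\hat Q_a\|\le6\sqrt{q_a}$ whenever $Q_b\mathbf 1=0$ for all $b$.

The proof is in Appendix A. Note that (b) bounds a Frobenius norm independently of the widths.

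**Definition 4 (Flatness).** Fix sets $J_a\subseteq[m_a]$ and orthogonal projectors $Q_a$ whose ranges lie in those of $\Pi_{J_a}$. We call $W$ *$\tau$-flat* if, on every axis, the neurons in $J_a$ have norm at most $\tau$ and $\|Q_aW^a\|_{\rm op}\le\tau$.

Let $\mathcal Q$ be the orthogonal projector on $V$ that sends a matrix block $W_e$ to $Q_aW_eQ_b$ and all other blocks to zero. Then $(\mathcal QW)^a=Q_aW^a\hat Q_a$.

**Lemma 2.** Let $W\in B$ be $\tau$-flat, $f\in\mathcal F$ and $g=\nabla f(W)$. There are matrices $S_a$ and mixing matrices $M_a$ with
$$Q_ag^a=Q_aW^a(I-\hat Q_a)S_a(I-\hat Q_a)+(\mathcal QW)^aM_a+R_a,\tag{2}$$
where $\big(\sum_a\|R_a\|^2\big)^{1/2}\le30\sqrt q\,\tau$.

*Proof.* Apply Lemma 1 with $J=J_a$, and write $\hat Q=\hat Q_a$. Part (a) gives
$$\|Q_ag^a-Q_aW^aS\|\le9\tau\|W^a\|.$$
Since $M$ commutes with $\hat Q$,
$$S=(I-\hat Q)S(I-\hat Q)+\hat QM+\big[\hat Q(S-M)+(I-\hat Q)(S-M)\hat Q\big].$$
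By (b) and the symmetry of $S-M$, the bracket has Frobenius norm at most $12\sqrt{q_a}$. Multiplying by $Q_aW^a$ gives (2) with $\|R_a\|\le9\tau\|W^a\|+12\tau\sqrt{q_a}$. Now use (1) and $21\sqrt2<30$. ∎

### B. The Gradient Subspace

Every $W\in B$ is flat for suitable projectors. Fix an integer $r\ge1$. Let $J_a$ contain all indices except those of the $r$ largest neurons, so that $J_a$ is empty if $m_a\le r$. Let $E_a$ be spanned by $\mathbf 1$, the coordinate vectors outside $J_a$, and the top $r$ left singular vectors of $W^a$. Let $P_a$ project onto $E_a$, and set $Q_a=I-P_a$.

Then $\dim E_a\le2r+1$. Moreover, $W$ is $r^{-1/2}$-flat, because the squared neuron norms and the squared singular values each sum to at most one. We call these the *canonical* projectors.

**Theorem 1 (Gradient Subspace).** From $W\in B$ and $r\ge1$ one can compute, by singular value decompositions, a subspace $\mathcal S_r(W)\subseteq V$ of dimension at most $Cq(q^2r^2+k^2)$ such that
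$$\operatorname{dist}(\nabla f(W),\mathcal S_r(W))\le30\sqrt{q/r}\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Use the canonical projectors. Let $E'_a$ be the sum of $E_a$ and the column space of $W^a(I-\hat Q_a)$. Its dimension is at most $K=(q+1)(2r+1)+k$. Define $\mathcal S_r(W)$ block by block:

- scalar blocks are unrestricted;
- vector blocks on axis $a$ lie in $E'_a$;
- matrix blocks joining $a,b$ lie in $E'_a\otimes E'_b+\operatorname{span}\{(\mathcal QW)_e:e\text{ joins }a,b\}$.

The dimension is at most $qK^2+q^2+kK$, as required.

Let $g=\nabla f(W)$. Split a vector block as $P_ag_e+Q_ag_e$, and a matrix block as
$$g_e=P_ag_eP_b+Q_ag_e+P_a(g_eQ_b).$$
In both cases the first summand is in the subspace. Apply (2) on axis $a$ to $Q_ag_e$, and on axis $b$ to $g_eQ_b$. The first term of (2) contributes elements of $E'_a$ or $E'_a\otimes E'_b$, and the second contributes elements of the stated span. The remainders are mutually orthogonal and use each block of each $R_a$ at most once. Their total squared norm is at most $\sum_a\|R_a\|^2$. ∎

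### C. Compression for All Losses at Once

Let $V_K\subseteq V$ be the subspace in which, on every axis, all neurons with index greater than $K$ are equal. Its dimension is at most $q(K+1)^2+k(K+1)$.

**Theorem 2 (Compression).** Let $r\ge1$ and $K=18q^2r+2k$. For every $W\in B$ there is $W^*\in V_K$ with $\|W^*\|=\|W\|$ such that
$$|f(W)-f(W^*)|\le850\sqrt{q/r}\qquad\text{for all }f\in\mathcal F.$$

*Proof.* We move $W$ along arcs of constant norm that do not depend on $f$. Each arc preserves a Gram matrix, which makes the main term of the derivative of $f$ vanish.

**Step 1: reducing the ranks.** Use the canonical projectors and put $\tau=r^{-1/2}$. Call a pair of axes *large* if both $Q_a$ and $Q_b$ have rank at least $2qr$. Let $Y$ equal $\mathcal QW$ on the blocks of large pairs, and zero elsewhere.

For each large pair, choose orthonormal vectors $x_1,\dots,x_{2qr}$ in the range of $Q_a$ and $y_1,\dots,y_{2qr}$ in the range of $Q_b$. Split the indices into $2q$ groups of size $r$, and form $r^{-1/2}\sum x_iy_i^\top$ over each group. These $2q$ matrices are orthonormal, and every $X$ in their span has $\|X\|_{\rm op}\le\tau\|X\|$.

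The pair has at most $q$ blocks. We can therefore choose matrices $Y'_e$ in this span such that, for all blocks $e,e'$ of the pair,
$$\langle Y'_e,Y_{e'}\rangle=0,\qquad\langle Y'_e,Y'_{e'}\rangle=\langle Y_e,Y_{e'}\rangle.$$
Set the other blocks of $Y'$ to zero. For $0\le t\le\pi/2$, put
$$Y(t)=Y\cos t+Y'\sin t,\qquad W(t)=W-Y+Y(t).$$
The norm $\|W(t)\|$ is constant, as are the products $\langle Y_e(t),Y_{e'}(t)\rangle$ within each pair.

We have $\|Y^a\|_{\rm op}\le\|Q_aW^a\|_{\rm op}\le\tau$ and $\|(Y')^a\|_{\rm op}^2\le\sum_e\|Y'_e\|_{\rm op}^2\le\tau^2$. Row norms are bounded by operator norms, so $W(t)$ is $3\tau$-flat for the same sets and projectors.

Assign each large pair to one of its two axes, and use (2) at $W(t)$ on that axis to evaluate $\langle\nabla f(W(t)),\dot Y(t)\rangle$. The first term of (2) is orthogonal to $\dot Y(t)$, since $\dot Y(t)$ is in the range of $\mathcal Q$. On each pair, the second term contributes
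$$\sum_{e,e'}M_{ee'}\langle Y_e(t),\dot Y_{e'}(t)\rangle$$
with $M$ symmetric. This is zero because the Gram matrix is constant. Only the remainders are left, so $|\frac{d}{dt}f(W(t))|\le90\sqrt q\,\tau$. Over the whole arc, $f$ changes by at most $142\sqrt{q/r}$.

At the endpoint, each matrix block has rank at most $2(2r+1)+2qr\le8qr$. Each unfolding thus has rank at most $s=8q^2r+k$.

**Step 2: moving into a fixed subspace.** We treat the axes one at a time, writing $W$ for the current point. Put $K'=r+2s+1\le K$. If $m_a\le K'$, do nothing. Otherwise, permute the $r$ largest neurons to the front, and set
$$J=\{r+1,\dots,m_a\},\qquad Y=\Pi_JW^a,\qquad\omega=\|W^a\|.$$
For a matrix $X$ with rows $X_i$, define the seminorm $\kappa(X)=(\sum_{i\in J}\|X_i\|^4)^{1/4}$. Then $\kappa(W^a)\le\omega r^{-1/4}$. On $J$, the matrix $Y$ is obtained by subtracting the mean row, so $\kappa(Y)\le2\omega r^{-1/4}$.

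The zero-sum vectors supported on $\{r+1,\dots,K'\}$ form a space of dimension $2s$. It contains an $s$-dimensional subspace $L$ orthogonal to the columns of $Y$. Take a matrix $Y_0$ with $s$ rows and $Y_0^\top Y_0=Y^\top Y$. Put $Y'=UY_0$, where $U:\mathbb R^s\to L$ is a uniformly random isometry.

For a uniform unit vector $\theta\in\mathbb R^s$ and $A=Y_0Y_0^\top$,
$$\mathbb E(\theta^\top A\theta)^2=\frac{(\operatorname{tr}A)^2+2\operatorname{tr}A^2}{s(s+2)}\le\frac{3\omega^4}{s^2}.$$
Each row of $U$ is uniform on a sphere of radius at most one, and the squared radii sum to $s$. Hence $\mathbb E\kappa(Y')^4\le3\omega^4/s$. Fix $U$ with $\kappa(Y')\le2\omega r^{-1/4}$.

Now follow the arc $W^a(t)=W^a-Y+Y(t)$, where $Y(t)=Y\cos t+Y'\sin t$, keeping the other blocks fixed. Along it,
$$\Pi_JW^a(t)=Y(t),\qquad\kappa(W^a(t))\le5\omega r^{-1/4},$$
and both $Y(t)^\top Y(t)$ and $W^a(t)^\top W^a(t)$ are constant. In particular, $\langle Y(t)S,\dot Y(t)\rangle=0$ for every symmetric $S$. Lemma 1(a) gives $|\frac d{dt}f(W(t))|\le225\,\omega^3/\sqrt r$, so $f$ changes by at most $354\,\omega^3/\sqrt r$.

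At the endpoint, the neurons beyond index $K'$ are all equal. Since its Gram matrix is unchanged, $W^a$ has been multiplied on the left by an orthogonal matrix. Every other unfolding has therefore been multiplied on the right by an orthogonal matrix. This preserves its rank, its norm and all equalities between its rows, so the axes do not interfere.

By (1), Step 2 costs at most $708/\sqrt r$ in total. Adding the cost of Step 1 completes the proof. ∎

Define the pseudometric $\rho(W,W')=\sup_{f\in\mathcal F}|f(W)-f(W')|$. It is at most $\|W-W'\|$.

**Corollary 1.** For $0<\alpha\le1$, the ball $B$ has an $\alpha$-net for $\rho$ whose size has logarithm at most
$$C\min\{q^7\alpha^{-4}+qk^2,\ d\}\log(2/\alpha).$$

*Proof.* Apply Thm. 2 with $r=\lceil q(1700/\alpha)^2\rceil$, and take a Euclidean $\alpha/2$-net of $B\cap V_K$. For the second bound, take a Euclidean net of $B$. ∎

## V. Private Training Without Width Dependence

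We now give two mechanisms. The first minimizes the risk globally but is not efficient. The second is a polynomial-time gradient method.

### A. Global Minimization

**Theorem 3 (Excess Risk).** For every architecture there is an $\varepsilon$-DP mechanism on $\mathcal F^n$ whose excess empirical risk on $B$ is at most
$$Cq^{7/4}\min\left\{\Big(\frac{\log(n\varepsilon)}{n\varepsilon}\Big)^{1/4},\ \frac{d^{3/4}\log(2d)}{n\varepsilon}\right\}+\frac{Cqk^2}{n\varepsilon}.$$
For i.i.d. records, there is an $\varepsilon$-DP mechanism whose excess population risk is at most
$$Cq^{7/4}\Big(\frac{\log(n\varepsilon)}{n\varepsilon}\Big)^{1/4}+\frac{Cqk^2}{n\varepsilon}+Ck\sqrt{q/n}.$$

*Proof.* We combine Cor. 1 with two standard tools, chaining and the exponential mechanism.

Let $\alpha_j=2^{-j}$ and $\mathcal N_0=\{0\}$. For $1\le j\le h$, let $\mathcal N_j$ be an $\alpha_j$-net with
$$\log|\mathcal N_j|\le\Lambda_j:=Cj\min\{q^716^j+qk^2,d\}.$$
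Give each point of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ within $\rho$-distance $\alpha_{j-1}$. Call the points of $\mathcal N_h$ leaves, and discard nodes with no leaf below them. This tree does not depend on the data.

Let $\mu(v)$ be the minimum of $F$ over the leaves below $v$. Start at the root. In round $j$, move from the current node $u$ to a child $v$ with probability proportional to
$$\exp\big(-n\varepsilon_j\mu(v)/(16\alpha_j)\big),$$
where $\varepsilon_j\propto\sqrt{\alpha_j\Lambda_j}$ and $\sum_j\varepsilon_j=\varepsilon$. Output the final leaf.

Every leaf below $u$ is within $\rho$-distance $4\alpha_j$ of $u$. Hence the score $\mu(v)-F(u)$ has sensitivity at most $8\alpha_j/n$. Subtracting $F(u)$ does not change the probabilities, so round $j$ is $\varepsilon_j$-DP and the mechanism is $\varepsilon$-DP.

Round $j$ increases $\mu$ by at most $16\alpha_j\Lambda_j/(n\varepsilon_j)$ in expectation. The excess risk is therefore at most
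$$2^{-h}+\frac{16}{n\varepsilon}\Big(\sum_{j=1}^h\sqrt{\alpha_j\Lambda_j}\Big)^2.\tag{3}$$

For the first bound, the squared sum is at most $C(q^78^hh+qk^2)$. Choose the largest integer $h$ with $16^h\le n\varepsilon/(q^7\log(n\varepsilon))$. If $h<1$, the claim is trivial because the excess risk is at most 2. Otherwise (3) gives the claim.

For the second bound, define the real number $j_*$ by $16^{j_*}=d/q^7$. Then
$$2^{-j}\min\{q^716^j,d\}\le q^{7/4}d^{3/4}2^{-|j-j_*|}.$$
So for every $h$ the squared sum is at most $C(q^{7/4}d^{3/4}\log(2d)+qk^2)$. Take $h$ with $2^{-h}\le1/(n\varepsilon)$.

For the population bound, use the first choice of $h$ and normalize $f(0)=0$. Along an edge into level $j$, each loss changes by at most $2\alpha_j$. Applying Hoeffding's maximal inequality at each level gives
$$\mathbb E\sup_B|F-\mathbb EF|\le2\alpha_h+C\sum_{j\le h}\alpha_j\sqrt{\Lambda_j/n}\le C\big(2^{-h}+k\sqrt{q/n}\big).$$
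Add twice this quantity to the empirical bound. ∎

### B. The Algorithm

The subspaces of Thm. 1 depend only on the current weights, so finding them uses no privacy budget. We split the gradient along a nested sequence of them. Later components have more dimensions but smaller norms, so they can be clipped more tightly. Write $\operatorname{clip}_c(x)=x/\max\{1,\|x\|/c\}$.

**Algorithm 1: Symmetry-aware DPSGD (full batch)**

*Input:* losses $f_1,\dots,f_n$, a data-independent $W_0\in B$, a number of steps $T$, and a budget $(\varepsilon,\delta)$ with $0<\delta\le1/2$.

1. Set $\sigma=4\sqrt{T\log(1/\delta)}/(n\varepsilon)$. Let $h\ge0$ be the least integer with $4^h\ge1/\sigma$.
2. For $0\le j\le h$, set $c_j=60\sqrt q\,2^{-j}$ and $\lambda_j=2(2^{-j}+2^{j-h})^{-1/2}$.
3. For $t=0,\dots,T-1$:
   - Put $\mathcal U_{-1}=\{0\}$ and $\mathcal U_j=\sum_{i=0}^j\mathcal S_{4^i}(W_t)$. Let $\Gamma_j$ project onto $\mathcal U_j\cap\mathcal U_{j-1}^\perp$.
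   - Draw $z\sim\mathcal N(0,I)$ and set
   $$\tilde g_t=\sum_{j=0}^h\Big[\frac1n\sum_{i=1}^n\operatorname{clip}_{c_j}\big(\Gamma_j\nabla f_i(W_t)\big)+\sigma c_j\lambda_j\Gamma_jz\Big].$$
   - Set $W_{t+1}=\operatorname{proj}_B(W_t-\tilde g_t/2)$.

*Output:* all iterates and gradient estimates.

**Theorem 4 (Guarantee of Algorithm 1).** Algorithm 1 is $(\varepsilon,\delta)$-DP for arbitrary differentiable losses. Given their gradients, it runs in time polynomial in $n,d,T$. If all $f_i\in\mathcal F$ and $\sigma\le1$, then at every step
$$\mathbb E\big[\|\tilde g_t-\nabla F(W_t)\|^2\mid W_t\big]\le C(q^4\sigma+q^2k^2\sigma^2).\tag{4}$$
In particular, let $\nu=n\varepsilon/\sqrt{\log(1/\delta)}\ge16$ and $T=\lceil\nu^{2/3}\rceil$. For losses in $\mathcal F$, the projected gradient $\mathcal G(W)=2(W-\operatorname{proj}_B(W-\nabla F(W)/2))$ satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\mathcal G(W_t)\|^2\le C\big(q^4\nu^{-2/3}+q^2k^2\nu^{-4/3}\big).$$

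*Proof.* Divide component $j$ by $c_j\lambda_j$. Since $\sum_j\lambda_j^{-2}\le1$, each step becomes a Gaussian mechanism on $\mathcal U_h$ with sensitivity $2/n$ and noise level $\sigma$. Fact 3 applies with $\beta=\varepsilon^2/(8\log(1/\delta))$ and gives $(\varepsilon,\delta)$-DP. Each step uses $O(\log n)$ subspaces, all found by standard linear algebra.

For $f\in\mathcal F$ and $j\ge1$, Thm. 1 with $r=4^{j-1}$ gives $\|\Gamma_j\nabla f\|\le c_j$. This also holds for $j=0$, so clipping has no effect. The squared bias is then at most $900q\,4^{-h}$. Since $\lambda_j^2\le4\min\{2^j,2^{h-j}\}$, the variance is at most
$$C\sigma^2\sum_jq4^{-j}\lambda_j^2\cdot q(q^216^j+k^2)\le C\sigma^2(q^44^h+q^2k^2).$$
As $1/\sigma\le4^h\le4/\sigma$, this proves (4).

Put $\Delta_t=W_{t+1}-W_t$ and $e_t=\tilde g_t-\nabla F(W_t)$. The projection gives $\langle\tilde g_t,\Delta_t\rangle\le-2\|\Delta_t\|^2$. By smoothness,
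$$F(W_{t+1})\le F(W_t)-\|\Delta_t\|^2+\tfrac12\|e_t\|^2.$$
Also $\|\mathcal G(W_t)\|\le2\|\Delta_t\|+\|e_t\|$. Hence
$$\|\mathcal G(W_t)\|^2\le8\big(F(W_t)-F(W_{t+1})\big)+6\|e_t\|^2.$$
Sum over $t$ and use (4) with $\sigma\le4\sqrt2\,\nu^{-2/3}\le1$. ∎

Isotropic noise would give squared error $d\sigma^2$ in place of (4). Bound (4) is the main content of the theorem: stationarity alone could be reached by tying all neurons together, whereas (4) holds along the trajectory from any starting point in $B$.

## VI. Lower Bounds

This section answers two questions. Are the rates above optimal, and are the hypotheses needed?

We use two axes of width $m$, one matrix block $A\in\mathbb R^{m\times m}$, and $\ell$ vector blocks on each axis. These are the weight shapes of a three-layer MLP with $\ell$ inputs and $\ell$ outputs. Throughout the section, $0\le\delta\le\varepsilon/512$.

### A. Optimality

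**Theorem 5 (Matching Lower Bounds).**

(a) Let $m\ge15$, $r=\min\{m,\lceil11\sqrt{n\varepsilon}\rceil\}$ and $\ell\ge\log_2(r+1)$. Every $(\varepsilon,\delta)$-DP mechanism for $\mathcal F$ has worst-case excess risk, both empirical and population, at least
$$c\min\{(n\varepsilon)^{-1/4},\ m^{3/2}/(n\varepsilon)\}.$$

(b) Let $r=\lceil n\varepsilon\rceil\le m$, $\ell\ge\log_2(r+1)$ and $\delta=o(1/n)$. There is a point $W^\circ\in B$ at which every $(\varepsilon,\delta)$-DP estimate of $\nabla F(W^\circ)$ has worst-case mean squared error $\Omega(1/(n\varepsilon))$.

With the smallest allowed $\ell$, we have $q=1$, $k=O(\log r)$ and $m^2\le d\le3m^2$. Part (a) then matches the empirical bound of Thm. 3 up to logarithms, and the population bound when $m\ge\sqrt{n\varepsilon}$. Part (b) matches (4) at $T=1$ up to logarithms.

The proof uses two lemmas. The first is a version of the familiar hardness of private selection, which was applied to non-convex losses in [4].

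**Lemma 3.** Let $N\ge512$. Suppose the functions $b_1,\dots,b_N$ take values in $[0,1]$, each attains 1, and at most one is positive at any point of the domain. Suppose $-\alpha\sum_{i\in I}b_i$ is an allowed loss for every $I\subseteq[N]$. Then every $(\varepsilon,\delta)$-DP mechanism has worst-case excess risk, both empirical and population, at least $c\alpha\min\{1,(\log N)/(n\varepsilon)\}$.

*Proof.* Put $g=\lceil1/\varepsilon\rceil$ and $t=\min\{\lfloor\log_{512}N\rfloor,\lfloor n/g\rfloor\}\ge1$. Draw independent sets $I_1,\dots,I_t$, including each index independently with probability $1/512$. Form a dataset with $g$ copies of each corresponding loss, padded with zero losses. For the population bound, give the mechanism $n$ independent samples from this dataset.

With probability at least $1-1/e$, some index lies in all $t$ sets. The expected minimum risk is thus at most $-0.63\,\alpha tg/n$.

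Let $\iota$ be the index whose function is positive at the output, or 1 if there is none. Fix $j$, and replace the $K$ input records that come from $I_j$ by zero losses. The output is then independent of $I_j$, so $\iota\in I_j$ with probability $1/512$. Here $K=g$ or $K\sim\operatorname{Bin}(n,g/n)$, and in both cases $\mathbb Ee^{\varepsilon K}\le e^4$. Conditioning on the sampled positions and using group privacy, we get for the original input
$$\Pr[\iota\in I_j]\le e^4(1/512+\delta/\varepsilon)<0.22.$$
The expected risk of the output is therefore at least $-0.22\,\alpha tg/n$. The gap is at least $0.4\,\alpha tg/n$, which proves the claim. ∎

The second lemma shows that smooth invariant functions can read $r^2$ entries of $A$, using the vector blocks as addresses. We regard an $r\times r$ matrix as an element of $V$ by placing it in the top-left corner of $A$.

**Lemma 4.** Let $r\le m$ and $2^\ell\ge r+1$. There are a smooth invariant map $X:V\to\mathbb R^{r\times r}$ with $\|X\|\le1$ on $B$, and a point $W^\circ\in B$, with the following properties. For every $Z\in\{\pm1/r\}^{r\times r}$, put $h_Z=\langle Z,X\rangle$. Then:

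(a) on $B$, the first two derivatives of $h_Z$ have operator norm at most $C$, and the third has operator norm at most $C\sqrt r$;

(b) $W^\circ+0.9Z\in B$, $\ h_Z(W^\circ+0.9Z)=0.9$, and $\nabla h_Z(W^\circ)=Z$.

The proof is in Appendix B. From now on, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$.

*Proof of Theorem 5.* (a) Take a maximal set $\mathcal Z\subseteq\{\pm1/r\}^{r\times r}$ with pairwise inner products at most $1/4$. By Hoeffding's inequality, each member excludes at most a fraction $e^{-r^2/32}$ of all sign matrices. Since $r\ge15$, we get $|\mathcal Z|\ge e^{r^2/32}\ge512$.

Put $b_Z=\chi(10-10h_Z)$. This function attains 1, and it vanishes with all its derivatives where $h_Z\le0.8$. For distinct $Z,Z'\in\mathcal Z$, on $B$ we have
$$h_Z+h_{Z'}\le\|Z+Z'\|\le\sqrt{2.5}<1.6.\tag{5}$$
So the supports are disjoint on $B$. By Lemma 4(a), any sum of distinct $b_Z$ has its first three derivatives bounded by $C\sqrt r$. Lemma 3 applies with $\alpha=c/\sqrt r$ and gives the bound $cr^{-1/2}\min\{1,r^2/(n\varepsilon)\}$. Substituting $r$ proves (a).

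(b) The loss $cr^{-1/2}h_Z$ belongs to $\mathcal F$ and has gradient $cr^{-1/2}Z$ at $W^\circ$. By [3, Lemma 5.1], when $\delta=o(1/n)$, any $(\varepsilon,\delta)$-DP estimate of the mean of $n$ points in $\{\pm p^{-1/2}\}^p$ has error $\Omega(\min\{1,\sqrt p/(n\varepsilon)\})$ with constant probability on some dataset. Take $p=r^2$. ∎

### B. Necessity of the Hypotheses

**Theorem 6.** Let $m$ exceed an absolute constant and let $\ell\ge0$. Every $(\varepsilon,\delta)$-DP mechanism has worst-case excess risk at least $c\min\{1,m^2/(n\varepsilon)\}$ in each of the following settings.

(a) The domain is $B$, and the losses satisfy the three bounds of Def. 3 but need not be invariant.

(b) The domain is $B$, and the losses are invariant and 1-Lipschitz with 1-Lipschitz gradient.

(c) The losses are invariant and satisfy the three bounds on all of $V$. The domain is $A_0+B$, where the $(m!)^2$ permuted copies of the matrix $A_0$ are pairwise at distance at least 3.

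*Proof.* In each case we apply Lemma 3 with constant $\alpha$ and $\log N\ge cm^2$. All functions depend only on $A$.

(a) Take $\mathcal Z$ as above with $r=m$, and set $b_Z(A)=\chi(10-10\langle Z,A\rangle)$. The supports are disjoint on $B$ as in (5).

(b) Choose a maximal $\mathcal Z\subseteq\{\pm1/m\}^{m\times m}$ with $\langle\pi Z,Z'\rangle\le1/4$ for all $\pi\in G$ and all distinct $Z,Z'\in\mathcal Z$. Its size is at least $e^{m^2/32}/(m!)^2\ge e^{m^2/64}$. Put
$$\mathcal K_Z=\{A:\langle\pi Z,A\rangle\le0.8\text{ for all }\pi\in G\},\qquad b_Z(A)=25\operatorname{dist}(A,\mathcal K_Z)^2.$$
The set $\mathcal K_Z$ is closed, convex and invariant. So $b_Z$ is invariant and has a 50-Lipschitz gradient. On $B$ we have $0.8A\in\mathcal K_Z$, which gives $b_Z\le1$ and $\|\nabla b_Z\|\le10$. Also $b_Z(Z)=1$.

The closed supports are disjoint on $B$ as in (5). A sum of distinct $b_Z$ therefore obeys the same bounds locally, and hence on the convex set $B$. Take $\alpha=1/50$.

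(c) With $b_Z$ from (a), use the invariant functions
$$\sum_{\pi\in G}\chi(\|\pi A-A_0\|^2)\,b_Z(\pi A-A_0).$$
Here we choose $\mathcal Z$ with pairwise inner products at most $1/8$, so that $|\mathcal Z|\ge e^{m^2/128}$. We also take the cutoff in the first factor to equal 1 on $(-\infty,1]$ and 0 on $[1.1,\infty)$.

Summands with different $\pi$ then have disjoint supports, because the copies of $A_0$ are separated. Summands with the same $\pi$ and different $Z$ have disjoint supports, because $\sqrt{1.1}\,\|Z+Z'\|\le1.5\sqrt{1.1}<1.6$. Every sum of these functions over a subset of $\mathcal Z$ thus has three bounded derivatives on $V$. On $A_0+B$, each function equals $b_Z(A-A_0)$, so Lemma 3 applies. ∎

## VII. Conclusion

Permutation invariance does reduce the cost of privacy, although not through shuffling. On a fixed ball around a symmetric point, invariance and a Lipschitz Hessian make the excess risk independent of the width, with optimal exponent $1/4$. A Lipschitz gradient is not enough. We have not optimized the dependence on the block counts $q$ and $k$. For fine-tuning around a checkpoint far from its permuted copies, Thm. 6(c) shows that a width-independent guarantee needs structure beyond symmetry and smoothness.

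## Appendix

### A. Proof of Lemma 1

If $|J|\le1$, take $S=M=0$. Otherwise, rename the indices so that $w_1$ and $w_2$ are the smallest and second smallest neurons in $J$.

Invariance gives $\nabla f(\pi W)=\pi\nabla f(W)$ and $\nabla^2f(\pi W)=\pi\nabla^2f(W)\pi^{-1}$. With $H=\nabla^2f(W)$, it follows that
$$\|\pi H\pi^{-1}-H\|_{\rm op}\le\|\pi W-W\|.\tag{6}$$
If $\pi$ swaps two neurons, the right side is $\sqrt2$ times their distance.

**Part (a).** For $i\in J\setminus\{1\}$, let $u_i=(e_i-e_1)/\sqrt2$. Embed $H_a$ isometrically in $V$ by sending $y$ to the weights with unfolding $u_iy^\top$ and all other blocks zero. Let $S_i$ be the compression of $H$ to this copy of $H_a$, and put $S=S_2$.

The transposition $(2\ i)$ sends $u_i$ to $u_2$. By (6),
$$\|S_i-S\|_{\rm op}\le2\sqrt2\,\|w_i\|.$$

Now take $\pi=(1\ i)$, and write $g_i$ for the rows of $g^a$. Under the embedding, $W-\pi W$ corresponds to $\sqrt2(w_i-w_1)$, and $g-\pi g$ corresponds to $\sqrt2(g_i-g_1)$. Taylor's formula on the segment from $W$ to $\pi W$, which lies in $B$, gives
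$$\|g-\pi g-H(W-\pi W)\|\le\tfrac12\|W-\pi W\|^2\le4\|w_i\|^2.$$
Projecting onto the embedded copy of $H_a$ yields
$$\|g_i-g_1-S_i(w_i-w_1)\|\le2\sqrt2\,\|w_i\|^2.$$
Replacing $S_i$ by $S$ adds at most $4\sqrt2\,\|w_i\|^2$. Therefore
$$\|(g_i-Sw_i)-(g_1-Sw_1)\|\le9\|w_i\|^2\qquad(i\in J).$$
Since $\Pi_J$ annihilates matrices whose rows in $J$ are all equal, (a) follows.

**Part (b).** Fix an axis $b$ joined to $a$. If $m_b=1$, then $Q_b=0$ and we take $M_b=0$. Otherwise, let $v_j$ be the neurons of $b$, renamed so that $v_1$ and $v_2$ are the smallest and second smallest.

A transposition $\pi$ of axis $b$ acts on $H_a$ by permuting coordinates of $H_{ab}$. This action commutes with the embedding above. Hence (6) gives
$$\|\pi S\pi-S\|_{\rm op}\le\|\pi W-W\|.\tag{7}$$

For $j\ne1$, put $u'_j=(e_j-e_1)/\sqrt2\in\mathbb R^{m_b}$. Let $N_j$ be the compression of $S$ to $u'_j\otimes\mathbb R^{q_{ab}}$, and set $M_b=N_2$. By (7) with $\pi=(2\ j)$,
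$$\|N_j-M_b\|_{\rm op}\le2\sqrt2\,\|v_j\|.$$

Next take $\pi=(1\ j)$ and $x=u'_j\otimes y$ with $\|y\|=1$. Then $\pi x=-x$, so
$$\|(I+\pi)Sx\|=\|(S-\pi S\pi)x\|\le2\sqrt2\,\|v_j\|.$$
The operator $(I-\pi)/2$ is the orthogonal projector onto $u'_j\otimes\mathbb R^{q_{ab}}$. Thus $\|Sx-u'_j\otimes N_jy\|\le\sqrt2\,\|v_j\|$.

Let $M$ be the mixing matrix with components $M_b$. The last estimate and the bound on $N_j-M_b$ give
$$\|(S-M)((e_j-e_1)\otimes y)\|\le6\|v_j\|.$$
The matrix $L=I-e_1\mathbf 1^\top$ has columns $e_j-e_1$, and $LQ_b=Q_b$ because $Q_b\mathbf 1=0$. Summing over $j$ and over an orthonormal basis of vectors $y$, we obtain on $H_{ab}$
$$\|(S-M)(Q_b\otimes I)\|^2\le\|(S-M)(L\otimes I)\|^2\le36q_{ab}\sum_j\|v_j\|^2\le36q_{ab}.$$
Summing over $b$ proves (b). ∎

### B. Proof of Lemma 4

**Construction.** By a volume argument, the unit ball of $\mathbb R^\ell$ contains $2^\ell$ points, including 0, that are pairwise at distance at least $1/2$. Take $r$ nonzero ones, $z_1,\dots,z_r$, as addresses.

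Write the $i$-th neuron of the first axis as $(u_i,A_i)$, where $u_i\in\mathbb R^\ell$ and $A_i$ is row $i$ of $A$. For $s\in[r]$, define
$$p_{si}=\|4\sqrt r\,u_i-z_s\|^2,\qquad\omega_{si}=\chi(64p_{si}),$$
$$\Phi_{si}=\chi(128p_{si})\;\chi(r\|A_i\|^2)\;\chi\Big(\sum_{i'}\omega_{si'}^2\Big).$$
Define $\Psi$ in the same way on the second axis, using the columns of $A$. The map $X=\Phi A\Psi^\top$ is smooth and invariant.

Call $(s,i)$ *active* at $W$ if all three arguments of $\chi$ in $\Phi_{si}$ are less than 2. If $(s,i)$ is not active, then $\Phi_{si}$ and all its derivatives vanish at $W$.

The sets $I_s=\{i:p_{si}\le1/32\}$ are disjoint, because the addresses are separated. An active pair satisfies
$$i\in I_s,\qquad\omega_{si}=1,\qquad\|A_i\|\le\sqrt{2/r}.$$
Two active pairs with the same $s$ would make the third argument at least 2. So the active pairs form a partial matching, and $\|\Phi\|_{\rm op}\le1$. The same holds for $\Psi$, which gives $\|X\|\le\|A\|$.

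**Part (b).** Let $W^\circ$ have $A=0$. On both axes, take $u_i=z_i/(4\sqrt r)$ for $i\le r$ and $u_i=0$ otherwise. Then $\|W^\circ+0.9Z\|^2\le1/8+0.81<1$. At both $W^\circ$ and $W^\circ+0.9Z$, we have $\Phi=\Psi=[I_r\ \ 0]$. This gives the stated value of $h_Z$. It also gives the gradient, since terms that differentiate $\Phi$ or $\Psi$ vanish when $A=0$.

**Part (a).** Fix $W\in B$ and a unit direction $\Delta\in V$, and let $\partial$ denote differentiation along $\Delta$. By polarization, it suffices to bound $\partial^jh_Z$ for $j\le3$.

Let $\eta_s$ be the norm of the part of $\Delta$ that belongs to the neurons in $I_s$. Then $\sum_s\eta_s^2\le1$. Define $\eta'_t$ likewise on the second axis.

In every dimension, the map $x\mapsto\chi(\|x\|^2)$ has its first three derivatives bounded by $C$. Moreover, $\omega_{si}$ vanishes near $W$ for $i\notin I_s$. For $1\le\mu\le3$, the $\mu$-th derivative of the vector $(\omega_{si})_i$ therefore has norm at most
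$$C\Big(\sum_{i\in I_s}(\sqrt r\,\|\Delta_i\|)^{2\mu}\Big)^{1/2}\le C(\sqrt r\,\eta_s)^\mu,$$
where $\Delta_i$ is the $i$-th neuron of $\Delta$. By the chain and product rules, active pairs satisfy
$$|\partial^\mu\Phi_{si}|\le C(\sqrt r\,\eta_s)^\mu\qquad(0\le\mu\le3),$$
where a zeroth power equals 1. The same bound holds for $\Psi$, with $\eta'_t$.

By Leibniz's rule, $|\partial^jh_Z|$ is at most a bounded number of terms of the form
$$\frac Cr\sum_{s,t}x_s|Y_{st}|y_t,\qquad x_s=(\sqrt r\,\eta_s)^\mu,\quad y_t=(\sqrt r\,\eta'_t)^{\mu'},\tag{8}$$
where the sum is over active addresses. Either $Y$ is the active submatrix of $A$ and $\mu+\mu'=j$, or $Y$ is the corresponding submatrix of the matrix block of $\Delta$ and $\mu+\mu'=j-1$.

In both cases $\|Y\|\le1$. Also $\|x\|\le r^{\max\{\mu,1\}/2}$ and $\|y\|\le r^{\max\{\mu',1\}/2}$. We use three estimates.

- If $\mu,\mu'\le1$, then (8) is at most $C$.
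- If $j=3$ and $\max\{\mu,\mu'\}=2$, then (8) is at most $C\sqrt r$.
- In all remaining cases, $Y$ comes from $A$, $j\in\{2,3\}$ and $\{\mu,\mu'\}=\{j,0\}$. By symmetry assume $\mu=j$. Each row of $Y$ has $\ell_1$-norm at most $\sqrt r\cdot\sqrt{2/r}=\sqrt2$, and $\sum_sx_s\le r^{j/2}$. So (8) is at most $Cr^{j/2-1}$.

Hence $|\partial h_Z|\le C$, $|\partial^2h_Z|\le C$ and $|\partial^3h_Z|\le C\sqrt r$. ∎
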